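\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}

\title{On global stabilization by distributed event-triggered control:
analytic plants, smooth plants and small gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask which interconnected nonlinear systems can be globally
stabilized by sensors that transmit but never receive, when each sensor sees
only its own subsystem, with a precision that depends only on the state of that
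subsystem. If the plant is real analytic in the state and all controllers hear
all transmissions, these are exactly the globally asymptotically controllable
systems. A dynamic controller and local triggering conditions then give global
asymptotic stability under sufficiently small state-dependent perturbations.
Each sensor has a positive minimum time between transmissions, uniformly for
bounded initial states. No input-to-state stability, small-gain or forward
completeness assumption is needed. The result is false for $C^\infty$ plants,
even if a polynomial state feedback is globally exponentially stabilizing. For
locally Lipschitz plants that satisfy a Lyapunov small-gain condition with
perfect measurements, we show that Zeno-free event-triggered controllers achieve
global asymptotic stability with no communication between the subsystems.
\end{abstract}

\section{Introduction}
In distributed event-triggered control each part of a large plant decides for
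itself when to report its state over a shared medium. The centralized theory
\cite{tabuada} compares the sampling error with the size of the whole state. A
local sensor does not know this size, which causes two difficulties. If its own
state passes through zero while the others do not, it may transmit infinitely
often in finite time. If its own state is moderate while another one is very
large, it may report too little, and the plant may escape in finite time.

The literature concentrates on the first difficulty and excludes the second by
assumption. Wang and Lemmon \cite{wl} treat weakly coupled
$\mathcal L_p$-stable subsystems. De Persis, Sailer and Wirth \cite{dsw}, whose
paper is our starting point, assume input-to-state stability (ISS) with respect
to measurement errors together with a small-gain condition. They exclude Zeno
behavior either at the price of practical stability, or under a further
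condition that has to hold along the solutions. Mazo and Cao \cite{mc} remove
the weak coupling. They keep the ISS assumption, and for asymptotic stability
their controller sends threshold updates back to the sensors. Tallapragada and
Chopra \cite{tc} avoid this return channel by means of timers. They assume ISS
with Lipschitz gains, and for nonlinear plants their result is semiglobal. Global
results with enforced waiting times are obtained in \cite{dbh} under Lyapunov
conditions on the plant and the error dynamics. See \cite{bh,sph} for the effect
of noise and \cite{jl} for a recent survey of small-gain designs.

All these works start from a feedback which is already robust to measurement
errors. It is pointed out in \cite[Remark 1]{dsw} that such feedbacks are hard to
find, and Freeman \cite{freeman} gave a stabilizable system for which no
continuous static one exists. On the other hand, every asymptotically
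controllable system can be stabilized by feedback \cite{clss}, and hybrid
feedback tolerates small measurement errors \cite{clocks,pgt,gt}. There, however,
``small'' refers to the whole state, or to a compact set fixed in advance. A
sensor which sees one subsystem cannot meet such a requirement globally.

This paper addresses the question behind these designs: \emph{which plants can be
globally stabilized by local event-triggered sensors?} The controller is allowed
to be dynamic, and we prove three results.
\begin{itemize}
\item A plant that is analytic in the state can be robustly stabilized in this
way if and only if it is globally asymptotically controllable
(Theorem~\ref{t:main}). Stability is global and asymptotic, the sensors never
listen, and each has a minimum inter-transmission time that is uniform for
bounded initial states. Here all controllers receive all transmissions.
\item Analyticity cannot be weakened to smoothness. There is a $C^\infty$ plant
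with a globally exponentially stabilizing polynomial feedback for which every
scheme suffers finite escape or Zeno behavior under arbitrarily small local
measurement errors (Theorem~\ref{t:smooth}).
\item For locally Lipschitz plants, the small-gain hypothesis of \cite{dsw}, with
$C^1$ Lyapunov functions and required only for zero measurement error, makes
communication unnecessary. Event-triggered controllers which see only their own
subsystem and a clock give global asymptotic stability without Zeno behavior
(Theorem~\ref{t:sg}).
\end{itemize}
The positive results are existence theorems. Their thresholds and robustness
margins come from compactness arguments and may be very small.

The proof of the first result develops an idea of the parsimonious scheme in
\cite{dsw}, where the motion of one subsystem is used to bound the size of the
others. In an analytic plant, a short experiment observed through one subsystem
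reveals everything about the others that can ever affect this subsystem. Thus an
accurate sensor at a large subsystem can stand in for the inaccurate sensors
elsewhere. A control computed from this partial information may make another
subsystem large. But then the sensor of that subsystem becomes accurate as well,
and this can happen only as many times as there are subsystems. The experiments
are universal inputs in the sense of Sontag \cite{sontag79} and Sussmann
\cite{sussmann}. Alternating between observation and steering is also a known
device \cite{sontag81,st}. What is new is the induction over the subsystems, which
shows that locally determined precision suffices.

Sections~\ref{s:prelim} and \ref{s:etc} describe the plants and the admissible
schemes. Section~\ref{s:obs} collects the facts on observability that are used
in Section~\ref{s:main} to prove the characterization. The counterexample is in
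Section~\ref{s:smooth}, and the small-gain condition is discussed in
Section~\ref{s:sg}. The lemmas are proved in the Appendix.

\medskip\noindent{\bf Notation}
We write $\R_+=[0,\infty)$ and $\|\cdot\|$ for the Euclidean norm. For a state
$x=(x_1,\dots,x_N)$ we use $|x|=\max_i\|x_i\|$ and $B_r=\{x:|x|\le r\}$. The
classes $\mathcal K_\infty$ and $\KL$ have their usual meaning. A \emph{margin}
is a continuous function $\nu:\R_+\to\R_+$ which vanishes at $0$ and nowhere
else. We use the standard fact that a family of trajectories which is uniformly
stable, and uniformly bounded and uniformly attractive for bounded initial
states, satisfies a $\KL$ estimate \cite[Proposition 2.5]{lsw}.

\section{Preliminaries}\label{s:prelim}
The plant consists of the subsystems
\begin{equation}\label{e:plant}
\dot x_i=f_i(x,u_i)+d_i,\qquad y_i=x_i+w_i,\qquad i\in\cN=\{1,\dots,N\},
\end{equation}
with $x_i\in\R^{n_i}$ and $u_i\in\R^{m_i}$. In stacked form,
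$\dot x=f(x,u)+d$ with $x\in\R^n$ and $u\in\R^m$. Throughout, $f$ is continuous,
it is locally Lipschitz in $x$ uniformly for bounded $u$, and $f(0,0)=0$. The
plant is \emph{analytic} if $f(\cdot,u)$ is real analytic on $\R^n$ for each
fixed $u$. Solutions are allowed to escape in finite time.

The measurement error $w:\R_+\to\R^n$ is continuous, and the disturbance $d$ is
measurable and locally bounded. A solution with $d=0$ is called \emph{nominal}.
The nominal solution with initial state $\xi$ and input $u$ is
$\phi(t,\xi,u)$, and $\phi_i$ is its $i$th block.

\begin{definition}
The plant is \emph{globally asymptotically controllable} (GAC) if there are
$\beta_0\in\KL$ and a nondecreasing $\kappa_0:\R_+\to\R_+$ such that for every
$\xi$ some measurable input $u$ satisfies
\[
|\phi(t,\xi,u)|\le\beta_0(|\xi|,t),\qquad \|u(t)\|\le\kappa_0(|\xi|),
\qquad t\ge0 .
\]
\end{definition}

A \emph{step input} $v$ is a piecewise constant function on an interval
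$[0,\ell(v)]$, $0\le\ell(v)<\infty$, with finitely many pieces and values in
$\Q^m$. We abbreviate the final state $\phi(\ell(v),\xi,v)$ by $\phi(v,\xi)$.

\begin{lemma}\label{l:steer}
Let the plant be GAC and $C,r>0$. There is a finite set of step inputs, bounded
by $\kappa_0(C)+1$, such that for each $\xi\in B_C$ one of them, $v$, satisfies
\[
|\phi(t,\xi,v)|<\beta_0(C,0)+r\quad\text{on }[0,\ell(v)],\qquad |\phi(v,\xi)|<r .
\]
\end{lemma}

\subsection{A polynomial example}
The following plant shows both the difficulty and the remedy.
\begin{example}
The feedback $u=x_1$ globally exponentially stabilizes
\[
\dot x_1=-x_1,\qquad \dot x_2=-x_2+(u-x_1)^2x_2^3 .
\]
Let $x_1(0)=1$ and let $u$ be the last transmitted value of $x_1$. Whatever rule
sensor~$1$ uses, $u$ is constant on an initial interval whose length does not
depend on $x_2(0)$. Since
$\frac{d}{dt}(e^{-2t}x_2^{-2})=-2e^{-2t}(u-x_1)^2$, the solution escapes within
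this interval if $x_2(0)$ is large. However, when $x_2$ is large, the values of
$\dot x_2$ for two different values of $u$ determine $x_1$. So sensor~$2$ can
supply the precision which sensor~$1$ lacks.
\end{example}

\section{Event-triggered control}\label{s:etc}
A \emph{scheme} consists of $N$ sensors and a controller. Sensor $i$ broadcasts a
message at time $0$. It determines its later broadcast times and messages
causally from $y_i$ alone. At every broadcast time the controller uses the
messages received so far, and their arrival times, to select a locally bounded
measurable input. This input is applied until the next broadcast. Broadcasts
are instantaneous and reach all actuators. Each actuator can therefore run its
own copy of the same algorithm, and we speak of one controller.

The closed-loop solution is constructed from one broadcast to the next. It ends
at a finite time only if the state escapes or the broadcasts accumulate (Zeno
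behavior). Given a function $\nu$, we call the solution \emph{admissible} if
\begin{equation}\label{e:adm}
\|w_i(t)\|\le\nu(\|x_i(t)\|)\quad(i\in\cN),\qquad |d(t)|\le\nu(|x(t)|)
\end{equation}
on its interval of existence.

\begin{definition}\label{d:stab}
A scheme is \emph{robustly stabilizing} if there are a margin $\nu$,
$\beta\in\KL$ and a nondecreasing $\kappa:\R_+\to\R_+$ such that every admissible
solution exists for all $t\ge0$ and satisfies
\begin{equation}\label{e:kl}
|x(t)|\le\beta(|x(0)|,t),\qquad \|u(t)\|\le\kappa(|x(0)|).
\end{equation}
It has a \emph{dwell time} if for every $r>0$ there is $\tau_r>0$ such that, in
every admissible solution with $|x(0)|\le r$, any two broadcasts of the same
sensor are at least $\tau_r$ apart.
\end{definition}

\begin{remark}
Some robustness has to be required. With exact messages and no perturbations,
the controller could compute an open-loop input from $x(0)$. The margin $\nu$ may
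be as small as the designer wishes. The essential point of \eqref{e:adm} is that
the precision of sensor $i$ does not improve when some \emph{other} subsystem
becomes large.
\end{remark}

Our sensors are of a simple type. They depend on a time $\tau>0$, a margin $\nu$
and a positive nonincreasing function $\delta\ge4\nu$. Let $\hat x_i$ be the last
message of sensor $i$, regarded as a right-continuous signal, and let $\theta_i$
be the time since it was sent. The sensor broadcasts as soon as $T_i\ge0$, where
\begin{equation}\label{e:trig}
T_i(y_i,\hat x_i,\theta_i)=\|\hat x_i-y_i\|-
\begin{cases}\delta(\|\hat x_i\|),&\theta_i<\tau,\\
\nu(\|\hat x_i\|),&\theta_i\ge\tau.\end{cases}
\end{equation}
The new message is any vector $\hat x_i\in\Q^{n_i}$ with
\begin{equation}\label{e:round}
\|\hat x_i-y_i\|\le\nu(\|\hat x_i\|).
\end{equation}
Such a vector always exists, so each message has finitely many bits. The use of
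a timer follows \cite{tc}. In \eqref{e:trig}, however, a coarse threshold remains
active while the timer runs.

\section{What a subsystem reveals about the others}\label{s:obs}
In this section the plant is analytic. For $a\in\Q^m$ let
$L_ah=\nabla h\cdot f(\cdot,a)$. Let $\mathcal H_j$ be the smallest set of
functions on $\R^n$ that contains the coordinates of $x_j$ and is closed under all
$L_a$; compare \cite{hk}. It is countable and consists of analytic functions.
Enumerate it as $h_1,h_2,\dots$ and put
\[
\rho_j(x,\xi)=\|x_j-\xi_j\|+\sum_k2^{-k}\min\{1,|h_k(x)-h_k(\xi)|\}.
\]
This is a continuous pseudometric on $\R^n$. By the next lemma, a model state
that is close to the true state in $\rho_j$ predicts the future of subsystem $j$,
however wrong it may be in other respects.

\begin{lemma}\label{l:prop}
Given $j\in\cN$, $C,\eta>0$ and a step input $v$, there is $\eps>0$ with the
following property. Let $x(\cdot)$ be a solution with input $v$ and $|d|\le\eps$,
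and let $\xi(\cdot)$ be a nominal solution with input $v$. Suppose both stay in
$B_C$ on $[0,t]\subset[0,\ell(v)]$. Then
\[
\rho_j(x(0),\xi(0))\le\eps\quad\Rightarrow\quad\rho_j(x(t),\xi(t))\le\eta .
\]
\end{lemma}

Such a model state can be found by an experiment which hardly moves the plant.
We call the input $p$ below a \emph{probe}. The lemma is a version of the
existence of universal inputs \cite{sontag79,sussmann,sontag81}.

\begin{lemma}\label{l:probe}
Given $j\in\cN$ and $C,r>0$, there is a step input $p$ such that:
\begin{itemize}
\item[(i)] for $\xi\in B_C$ the solution $\phi(t,\xi,p)$ exists on $[0,\ell(p)]$
and satisfies $|\phi(t,\xi,p)-\xi|\le r$;
\item[(ii)] for every $\eta>0$ there is $\eps>0$ such that, for
$\xi,\zeta\in B_C$,
\[
\max_{0\le t\le\ell(p)}\|\phi_j(t,\xi,p)-\phi_j(t,\zeta,p)\|\le\eps
\quad\Rightarrow\quad\rho_j(\phi(p,\xi),\phi(p,\zeta))\le\eta .
\]
\end{itemize}
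\end{lemma}

\section{Main results}\label{s:main}
The controller will work in stages, and stage $R$ will take the state from
$B_{2R}$ to $B_R$. Our first result shows that a stage needs precise information
only from those subsystems which are currently of size at least $R/8$. A
\emph{strategy} is a causal rule that produces a piecewise constant input from a
piecewise constant, right-continuous signal $\hat x$. Statements about strategies
are understood to hold for as long as $\hat x$ is defined.

\begin{theorem}\label{t:stage}
Let the plant be analytic and GAC, let $R>0$, and put $b(C)=\beta_0(C,0)+2R$.
There are $\eps=\eps_R>0$, $M_R<\infty$ and a strategy with the following
property. Suppose that $|x(0)|\le2R$ and that, at all times and for all $i\in\cN$,
\begin{equation}\label{e:H}
\begin{gathered}
\|\hat x_i-x_i\|\le R/8,\\
\|x_i\|\ge R/8\ \Rightarrow\ \|\hat x_i-x_i\|\le\eps,\qquad
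|x|\ge R/8\ \Rightarrow\ |d|\le\eps .
\end{gathered}
\end{equation}
Let the stage end at the first time at which $|\hat x|\le3R/4$. Then its
duration, the size of the input and the number of input switches are at most
$M_R$. During the stage $|x|\le b^{N+1}(2R)$, where $b^k$ is the $k$th iterate of
$b$. At its end $|x|\le R$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{e:H}. Before the stage ends we have
$|x|>5R/8$, and hence $|d|\le\eps$. We prove the following claim for all
$S\subset\cN$, by downward induction on $|S|$.

\smallskip\noindent
\emph{Claim $P(S)$. For every $C\ge R$ there are $\eps>0$, $M<\infty$ and a
strategy depending on a parameter $\xi\in B_C$ such that the following holds. If
$x(0)\in B_C$, if \eqref{e:H} holds, and if $\rho_i(x(0),\xi)\le\eps$ for all
$i\in S$, then the duration of the stage, the input and the number of switches
are bounded by $M$, and $|x|\le b^{N-|S|+1}(C)$.}

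\smallskip\noindent
The theorem is $P(\emptyset)$ with $C=2R$ and $\xi=0$.

Fix $S$ and $C$, and assume $P(S\cup\{j\})$ for all $j\notin S$. Put
$C_1=\beta_0(C,0)+R$ and $C_2=b(C)=C_1+R$, and note that $\beta_0(C,0)\ge C$.
Take the step inputs of Lemma~\ref{l:steer} for $C$ and $r=R/4$. For each
$j\notin S$ take a probe $p^j$ from Lemma~\ref{l:probe} for $C_1$ and $r=R/8$.
If $S\neq\cN$, let $\eps_2$ be the least of the tolerances that the claims
$P(S\cup\{j\})$ provide for the radius $C_2$. Below we choose first
$\eps_1\in(0,R/4]$ and then $\eps\in(0,\eps_1]$, both depending only on these
data. Until the stage ends, the strategy proceeds as follows.
\begin{enumerate}
\item Apply the input $v$ that Lemma~\ref{l:steer} assigns to $\xi$, and compute
$\xi(t)=\phi(t,\xi,v)$. Interrupt at the first time $t_1\in[0,\ell(v)]$ at which
$\|\hat x_j\|\ge R/2$ for some $j\notin S$. Take the least such $j$.
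\item Apply $p=p^j$. Afterwards select, by any fixed rule, a point
$\zeta\in B_{C_1}$ with
\begin{equation}\label{e:select}
\begin{aligned}
\rho_i(\zeta,\xi(t_1))&\le\eps_1&&(i\in S),\\
\|\phi_j(s,\zeta,p)-\hat x_j(t_1+s)\|&\le\eps_1&&(0\le s\le\ell(p)).
\end{aligned}
\end{equation}
\item Continue with the strategy of $P(S\cup\{j\})$ for the radius $C_2$ and the
parameter $\phi(p,\zeta)\in B_{C_2}$.
\end{enumerate}

Consider step 1. Before an interruption, $\|x_j\|\le5R/8$ for all $j\notin S$.
For small $\eps$, Lemma~\ref{l:prop} gives
\begin{equation}\label{e:track}
\|x_i(t)-\xi_i(t)\|\le\rho_i(x(t),\xi(t))\le\eps_1\le R/4\qquad(i\in S)
\end{equation}
as long as $x$ stays in $B_{C_1}$. These bounds imply $|x|\le C_1-R/2$, so $x$
does stay in $B_{C_1}$. If there is no interruption, then $|x|\le5R/8$ at time
$\ell(v)$. Hence $|\hat x|\le3R/4$, and the stage has ended. In particular this
proves $P(\cN)$.

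Suppose now that an interruption occurs, and let $z=x(t_1)$. Then $z\in B_{C_1}$,
$\|z_j\|\ge3R/8$, and \eqref{e:track} holds at $t_1$. This is also true if
$t_1=0$. By Gronwall's inequality there is a constant $K$, independent of $z$,
such that for small $\eps$
\begin{equation}\label{e:gron}
|x(t_1+s)-\phi(s,z,p)|\le K\eps\le R/8
\end{equation}
during the probe. By Lemma~\ref{l:probe}(i), the state then stays in $B_{C_2}$
and $\|x_j\|\ge R/8$. So \eqref{e:H} gives $\|\hat x_j-x_j\|\le\eps$ throughout
the probe. If $(K+1)\eps\le\eps_1$, the point $z$ itself satisfies
\eqref{e:select}, and a selection is possible.

By the triangle inequality, any selected $\zeta$ satisfies
\[
\rho_i(\zeta,z)\le2\eps_1\quad(i\in S),\qquad
\max_s\|\phi_j(s,\zeta,p)-\phi_j(s,z,p)\|\le2\eps_1 .
\]
Apply Lemma~\ref{l:prop} for $i\in S$ and Lemma~\ref{l:probe}(ii) for $i=j$. They
allow us to fix $\eps_1$, independently of $\eps$, so small that
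\[
\rho_i(\phi(p,\zeta),\phi(p,z))\le\eps_2/2\qquad(i\in S\cup\{j\}).
\]
By \eqref{e:gron} and the uniform continuity of $\rho_i$ on compact sets, for
small $\eps\le\eps_2$ we also have
$\rho_i(\phi(p,z),x(t_1+\ell(p)))\le\eps_2/2$. Thus the hypotheses of
$P(S\cup\{j\})$ hold when step 3 begins.

Steps 1 and 2 use step inputs from a fixed finite set and keep the state in
$B_{b(C)}$. Together with the bounds of $P(S\cup\{j\})$, this proves $P(S)$.
\end{proof}

Near the origin no probe is needed, because one accurate sample from each sensor
within a short interval determines the state. Let $L$ be a Lipschitz constant of
$f(\cdot,0)$ on $B_2$ for the norm $|\cdot|$, and fix $\tau>0$ with
\begin{equation}\label{e:tau}
e^{(L+1)\tau}\le3/2 .
\end{equation}

\begin{lemma}\label{l:local}
Let the plant be GAC, $0<R\le1/2$ and $C_R=\beta_0(3R,0)+R$. There are $\eps_R>0$
and a finite set of step inputs, bounded by $\kappa_0(2)+1$, with the following
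property. Let $|x(0)|\le2R$, let $u=0$ on $[0,\tau)$, and let
$|d|\le\min\{|x|,\eps_R\}$ whenever $|x|\le C_R$. Then $|x|\le3R$ on $[0,\tau]$.
Moreover, from any instants $s_i\in[0,\tau]$ and vectors $q_i$ with
$\|q_i-x_i(s_i)\|\le2\eps_R$, $i\in\cN$, one can select an input in the set which,
applied from time $\tau$ on, keeps the state in $B_{C_R}$ and takes it to $B_R$.
\end{lemma}

We can now characterize the analytic plants that can be stabilized.

\begin{theorem}\label{t:main}
For an analytic plant the following statements are equivalent.
\begin{itemize}
\item[(i)] The plant is globally asymptotically controllable.
\item[(ii)] There is a robustly stabilizing scheme.
\item[(iii)] There is a robustly stabilizing scheme with a dwell time whose
sensors are given by \eqref{e:trig} and \eqref{e:round}, and whose input is
piecewise constant with finitely many switches on bounded intervals.
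\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). If (ii) holds, the inputs generated for $w=0$ and
$d=0$ prove (i). Assume (i).

\emph{Parameters.} Let $R$ range over the numbers $2^k$, $k\in\Z$. For $R\ge1$
take $\eps_R$ from Theorem~\ref{t:stage}, and let $C_R$ be the bound on the state
given there. For $R\le1/2$ take $\eps_R$ and $C_R$ from Lemma~\ref{l:local}. Let
$\tau$ be as in \eqref{e:tau}. Choose a continuous nonincreasing function
$\delta$ with
\begin{equation}\label{e:delta}
0<\delta\le1/32,\qquad 2\delta(R/16)\le\eps_R\quad(R\ge1),
\end{equation}
and then a margin $\nu$ with
\begin{equation}\label{e:nu}
\nu(s)\le\tfrac14\min\{s,\delta(s+1)\},\qquad
\nu\le\eps_R\ \text{ on }[0,2C_R]\quad(R\le1/2).
\end{equation}
This is possible because $C_R\to0$ as $R\to0$, so that only finitely many of the
last constraints concern any interval $[s,\infty)$ with $s>0$.

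Along an admissible solution the triggering condition guarantees
\begin{equation}\label{e:err}
\|\hat x_i-x_i\|\le\delta(\|\hat x_i\|)+\delta(\|x_i\|)\le1/16 .
\end{equation}
At any instant at which \eqref{e:round} holds, \eqref{e:adm} and \eqref{e:nu} give
in addition
\begin{equation}\label{e:fine}
\|\hat x_i-x_i\|\le\nu(\|\hat x_i\|)+\nu(\|x_i\|),\qquad
\tfrac12\|x_i\|\le\|\hat x_i\|\le2\|x_i\| .
\end{equation}

\emph{Controller.} If $\hat x(0)=0$, then $x(0)=0$ by \eqref{e:fine}. The
controller applies $u=0$, and the state remains zero because $|d|\le|x|$.
Otherwise let $R_0$ be the least number $2^k\ge|\hat x(0)|$. By \eqref{e:fine},
$|x(0)|\le2R_0$ and $R_0\le4|x(0)|$. The controller runs the stages
$R_0,R_0/2,R_0/4,\dots$ one after the other.

For $R\ge1$ it uses the strategy of Theorem~\ref{t:stage}. We verify \eqref{e:H}.
The first condition follows from \eqref{e:err}. If $\|x_i\|\ge R/8$, then
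$\|\hat x_i\|\ge R/16$, and \eqref{e:err} and \eqref{e:delta} give
$\|\hat x_i-x_i\|\le2\delta(R/16)\le\eps_R$. If $|x|\ge R/8$, then
$|d|\le\delta(R/16)\le\eps_R$.

For $R\le1/2$ it uses Lemma~\ref{l:local}, whose condition on $d$ follows from
\eqref{e:nu}. Consider the closed interval of length $\tau$ with which the stage
begins. Let $s_i$ be the first broadcast time of sensor $i$ in this interval, or
its right endpoint if there is none. In the latter case $\theta_i\ge\tau$ and
$T_i<0$ at $s_i$. In both cases \eqref{e:round} holds at $s_i$. Since
$|x(s_i)|\le3R\le C_R$, \eqref{e:fine} and \eqref{e:nu} show that
$q_i=\hat x_i(s_i)$ is within $2\eps_R$ of $x_i(s_i)$, as required.

Hence, while the solution exists, stage $R$ starts in $B_{2R}$, stays in $B_{C_R}$
and ends in $B_R$ within a time that depends only on $R$. For $|x(0)|\le r$ we get
\begin{equation}\label{e:bound}
|x(t)|\le c(r):=\sup_{R\le4r}C_R<\infty,\qquad\lim_{r\to0}c(r)=0 .
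\end{equation}
Only finitely many stages have $R\ge1$, and the inputs of the others are bounded
by $\kappa_0(2)+1$. So the input is bounded by some $\kappa(r)$, and $|\dot x|$ by
some $\Lambda(r)>0$.

\emph{Dwell time.} Let $t'<t''<t'+\tau$ be consecutive broadcasts of sensor $i$,
and put $\delta'=\delta(\|\hat x_i(t')\|)$. The distance from $y_i$ to
$\hat x_i(t')$ is at most $\delta'/4$ at $t'$ and equals $\delta'$ at $t''$. On
$[t',t'']$ we have $\|x_i\|+1\ge\|\hat x_i(t')\|$ by \eqref{e:err}, and so
$\|w_i\|\le\delta'/4$ by \eqref{e:nu}. Therefore
$\|x_i(t'')-x_i(t')\|\ge\delta'/4$. It follows that any two broadcasts of a
sensor are separated by at least
\[
\tau_r=\min\Big\{\tau,\ \frac{\delta(c(r)+1)}{4\Lambda(r)}\Big\}.
\]

\emph{Stability.} There is neither escape nor Zeno behavior, so the solution
exists for all $t\ge0$. Every stage with $R\le1/2$ lasts at least $\tau$, so input
switches do not accumulate. Uniform stability and boundedness are expressed by
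\eqref{e:bound}. Given $r,\eta>0$, only finitely many $R\le4r$ have $C_R>\eta$.
The last of these stages ends within a time that depends only on $r$ and $\eta$.
This is uniform attractivity, and \eqref{e:kl} follows.
\end{proof}

Condition (i) does not depend on how the state is divided among the sensors.
It includes plants without any continuous stabilizing feedback, such as the
nonholonomic integrator. If convergence to a neighborhood of the origin is
enough, the timers can be dropped and the perturbations need not vanish at zero.

\begin{corollary}
Let the plant be analytic and GAC, and let $c>0$. There are continuous functions
$\delta,\nu:\R_+\to(0,\infty)$ and a scheme with triggering conditions
$\|\hat x_i-y_i\|\ge\delta(\|\hat x_i\|)$ which has a dwell time and the following
property. All admissible solutions exist for $t\ge0$, are bounded, and eventually
remain in $B_c$, uniformly for bounded initial states.
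\end{corollary}

\begin{proof}
The bound $b^{N+1}(2R)$ in Theorem~\ref{t:stage} tends to zero with $R$. Fix
$R_*\le1$ for which it is at most $c$. Choose a continuous nonincreasing
$\delta$ with $0<\delta\le R_*/32$ and $2\delta(R/16)\le\eps_R$ for all
$R=2^kR_*$, $k\ge0$, where $\eps_R$ is taken from Theorem~\ref{t:stage}. Put
$\nu(s)=\delta(s+1)/4$ and use the messages \eqref{e:round}. As above,
\eqref{e:H} holds for all these $R$.

Start with the least such $R\ge|\hat x(0)|$ and run the stages down to $R_*$.
Then apply $u=0$, and repeat stage $R_*$ whenever a broadcast makes
$|\hat x|>3R_*/4$. At such a time $|x|\le R_*$ by continuity, so the state stays
in $B_c$. The dwell time estimate is unchanged.
\end{proof}

\section{A smooth counterexample}\label{s:smooth}
Let $a:\R\to[0,1]$ be a $C^\infty$ function with $a=0$ on $(-\infty,1]$ and $a=1$
on $[2,\infty)$. Take $N=2$, $x_1\in\R^2$, $x_2=(z,r)\in\R^2\times\R$,
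$u\in\R^2$, and
\begin{equation}\label{e:cex}
\begin{aligned}
\dot x_1&=-x_1,\\
\dot z&=-z+(1+r^2)\,\frac{u}{\sqrt{1+\|u\|^2}},\\
\dot r&=-r+(1+r^2)\,a\big((1+r^2)\|z-x_1\|\big).
\end{aligned}
\end{equation}
The right-hand side is $C^\infty$. To stop the growth of $r$, the controller must
bring $z$ very close to $x_1$. Until it does so, the motion of $x_2$ gives no
hint of where to look.

\begin{theorem}\label{t:smooth}
The feedback $u=-(1+r^2)(z-x_1)$ makes \eqref{e:cex} globally exponentially
stable. Nevertheless, for every scheme and every margin $\nu$ there is an
admissible solution, with $d=0$ and $w_2=0$, which escapes or has Zeno behavior
by time $1$.
\end{theorem}

\begin{proof}
Put $q=(1+r^2)\|z-x_1\|$. Under the feedback we have, almost everywhere,
\[
\tfrac{d}{dt}\|z-x_1\|=-\|z-x_1\|-(1+r^2)\frac{q}{\sqrt{1+q^2}},\qquad
\tfrac{d}{dt}|r|\le-|r|+(1+r^2)a(q).
\]
Since $a(q)\le\sqrt2\,q/\sqrt{1+q^2}$, the norm
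$W=\|x_1\|+\sqrt2\,\|z-x_1\|+|r|$ satisfies $\dot W\le-W$. This proves the first
assertion.

Now fix a scheme and a margin. Choose $c\in(0,1/2]$ with $c\le\nu$ on
$[1/(2e),3/2]$. Let $\bar\xi\in\R^2$ be a unit vector and $D$ the disc of radius
$c$ around it. Fix an integer $K>1+144/c^2$. Let $\bar r$ solve
\[
\dot{\bar r}=1-\bar r+\bar r^2\ \ \big(\ge\tfrac12(1+\bar r^2)\big),\qquad
\bar r(0)=K .
\]
This solution escapes at a time $T\le2/K\le1$.

Consider an auxiliary experiment in which the sensors are fed
$y_1=e^{-t}\bar\xi$ and $y_2=(\bar z,\bar r)$. Here $\bar z(0)=0$, and $\bar z$
solves the second equation of \eqref{e:cex} with $r=\bar r$ and with the input
that the scheme produces. The experiment is defined on an interval $[0,T')$, where
either $T'=T$, or $T'<T$ and the broadcasts accumulate at $T'$. Let
\[
E=\big\{\xi\in\R^2:\ (1+\bar r(t)^2)\,\|\bar z(t)-e^{-t}\xi\|<2
\text{ for some }t<T'\big\}.
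\]
The curve $\gamma(t)=e^t\bar z(t)$ has speed at most
$e(1+\bar r^2)\le6\dot{\bar r}$. For an integer $k\ge K$, the part of it on which
$k\le\bar r\le k+1$ therefore has length at most $6$. The points of $E$ belonging
to these times lie within distance $6/k^2$ of this part. They are covered by
$k^2$ discs of radius $12/k^2$. Hence the area of $E$ is at most
\[
\sum_{k\ge K}\frac{144\pi}{k^2}\le\frac{144\pi}{K-1}<\pi c^2 ,
\]
and there is a point $\xi\in D\setminus E$.

Along $(e^{-t}\xi,\bar z,\bar r)$ the function $a$ in \eqref{e:cex} equals $1$. So
this triple solves \eqref{e:cex} on $[0,T')$ with the input of the experiment.
With $w_1=e^{-t}(\bar\xi-\xi)$ and $w_2=0$ it also produces the measurements of
the experiment. By induction over the broadcasts it is the closed-loop solution.
It is admissible because $\|w_1\|\le c$ and $1/(2e)\le\|x_1\|\le3/2$. At time $T'$
it escapes or its broadcasts accumulate.
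\end{proof}

\begin{remark}
If $a(q)$ is replaced by $q^2/(1+q^2)$, the plant \eqref{e:cex} becomes analytic,
and the first paragraph of the proof remains valid. By Theorem~\ref{t:main} this
plant does admit a robustly stabilizing scheme with a dwell time.
\end{remark}

\section{On the role of the small-gain condition}\label{s:sg}
By Theorem~\ref{t:smooth}, plants that are not analytic need some further
hypothesis. We return to the one in \cite{dsw}, but ask for no robustness to
measurement errors. The plant is now only as regular as stated at the beginning
of Section~\ref{s:prelim}.

\begin{assumption}\label{a:sg}
There are positive definite, radially unbounded $C^1$ functions $V_i$ on
$\R^{n_i}$, functions $\sigma_i\in\mathcal K_\infty$ and locally bounded maps
$g_i:\R^n\to\R^{m_i}$ such that, with $W_i=\sigma_i^{-1}\circ V_i$ and
$V(x)=\max_iW_i(x_i)$,
\[
W_i(x_i)=V(x)>0\quad\Rightarrow\quad\nabla V_i(x_i)f_i(x,g_i(x))<0 .
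\]
\end{assumption}

\begin{remark}
For zero measurement error, \cite[Assumption 1]{dsw} makes
$\nabla V_i(x_i)f_i(x,g_i(x))$ negative whenever $x_i\ne0$ and
\[
V_i(x_i)\ge\mu_i\big(\gamma_{i1}(V_1(x_1)),\dots,\gamma_{iN}(V_N(x_N))\big),
\]
where $\mu_i$ and the gains $\gamma_{ij}$ are monotone. The small-gain hypothesis
provides an $\Omega$-path \cite{drw}, that is, functions
$\sigma_i\in\mathcal K_\infty$ with
$\mu_i(\gamma_{i1}(\sigma_1(s)),\dots,\gamma_{iN}(\sigma_N(s)))<\sigma_i(s)$ for
$s>0$. Taking $s=V(x)$ gives Assumption~\ref{a:sg}, provided the $V_i$ are $C^1$.
\end{remark}

The feedback $g_i$ may depend on all states, which is why a network is used in
\cite{dsw}. But subsystem $i$ can tell from $V_i$ whether its present input works,
and can try another if it does not. Discarding candidates by a Lyapunov test is
familiar from switching adaptive control \cite{fb,am}. The point here is that the
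max-type structure lets all subsystems do this at once, without coordination.

\begin{theorem}\label{t:sg}
Let Assumption~\ref{a:sg} hold. There are event-triggered controllers, the $i$th
of which uses only $y_i$ and the time, and a margin $\nu$ such that all admissible
solutions exist for $t\ge0$ and satisfy estimates \eqref{e:kl}. Each $u_i$ is
piecewise constant, with finitely many switches on bounded intervals.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $O_i$ be the union of the open sets
\[
\{x:\ |x-\xi|<1,\ \nabla V_i(x_i)f_i(x,g_i(\xi))<0\}
\]
over all $\xi$ with $W_i(\xi_i)=V(\xi)>0$. It contains all these $\xi$. By
compactness, for each $l\in\Z$ there is $\eta_l>0$ such that $x\in O_i$ whenever
$2^l\le V(x)\le2^{l+2}$ and $W_i(x_i)\ge V(x)-\eta_l$. Divide each interval
$[2^l,2^{l+1}]$ into at least five steps of length at most
$\min\{\eta_{l-1},\eta_l\}/5$. The division points form an increasing sequence
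$(\lambda_k)_{k\in\Z}$ with limits $0$ and $\infty$, and
\[
K_{ik}:=\{x:\ W_i(x_i)\ge\lambda_{k-2},\ V(x)\le\lambda_{k+3}\}\subset O_i .
\]

Take a finite subcover of each compact set $K_{ik}$. By uniform continuity we
obtain numbers $\alpha_k,r_k>0$ and, for each $i$, a list
$a^1_{ik},\dots,a^{M_k}_{ik}$ of input values with the following property. For
every $\xi\in K_{ik}$, some entry $a$ of the list satisfies
\begin{equation}\label{e:good}
\nabla V_i(x_i)\big(f_i(x,a)+d_i\big)\le-\alpha_k
\qquad\text{whenever }|x-\xi|\le r_k,\ |d|\le r_k .
\end{equation}
The entries are values of $g_i$ at points within distance $1$ of $K_{ik}$. So
the lists with index at most $k+1$ are uniformly bounded. Let $\Lambda_k>0$ bound
$|\dot x|$ when $V(x)\le\lambda_{k+3}$, $|d|\le1$, and each $u_j$ is zero or
belongs to one of these lists. Put $\Delta_k=\min\{1,r_k/\Lambda_k\}$ and choose
$\eps_k>0$ with
\begin{equation}\label{e:epsk}
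M_k\eps_k\le\alpha_k\Delta_k/2,\qquad
M_k\eps_k\le\sigma_i(\lambda_{k+1})-\sigma_i(\lambda_k)\quad(i\in\cN).
\end{equation}

Finally choose a margin $\nu(s)\le\min\{1,s\}$ so small that \eqref{e:adm} implies,
for all $i$ and $k$:
\begin{itemize}
\item[(a)] if $\lambda_{k-1}<W_i(x_i)\le\lambda_k$, then
$\lambda_{k-2}<W_i(y_i)\le\lambda_{k+1}$;
\item[(b)] if $x$ is within distance $r_k$ of $K_{ik}$, then $|d|\le r_k$ and
$|V_i(y_i)-V_i(x_i)|\le\eps_k/3$.
\end{itemize}
We may assume that $r_k$ was chosen so small that
$\lambda_{k-3}\le W_i(x_i)\le V(x)\le\lambda_{k+4}$ for the points $x$ in (b). Then
only finitely many of these conditions restrict $\nu$ on any compact subset of
$(0,\infty)$, so such a margin exists.

\emph{Controllers.} Each controller works in consecutive rounds, the first
starting at time $0$. The \emph{level} of a round of controller $i$ which starts
at $t_0$ is the least integer $k\ge-\lfloor t_0\rfloor$ with
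$W_i(y_i(t_0))\le\lambda_k$.

If $k=-\lfloor t_0\rfloor$, the round is \emph{idle}. The controller applies
$u_i=0$ until $W_i(y_i)$ reaches $\lambda_{k+1}$ or one unit of time has passed.
Otherwise the round is \emph{active}, and the controller monitors
\[
Z(t)=V_i(y_i(t))-V_i(y_i(t_0))+\alpha_k(t-t_0).
\]
It starts with $a^1_{ik}$ and passes from $a^l_{ik}$ to $a^{l+1}_{ik}$ when $Z$
reaches $l\eps_k$. The round ends when $Z$ reaches $M_k\eps_k$ or when
$t=t_0+\Delta_k$. No round lasts longer than one unit of time.

The rounds have two properties.
\begin{itemize}
\item[(P1)] During a round of level $k$ we have $W_i(x_i)\le\lambda_{k+2}$, and
the next round has level at most $k+1$.
\item[(P2)] Suppose that during an active round of level $k$ all controllers have
level at most $k+1$. Then $V_i(y_i)$ drops over the round by at least
$\alpha_k\Delta_k/2$. In particular the next round has level at most $k$.
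\end{itemize}
Indeed, $W_i(y_i)\le\lambda_{k+1}$ during any round of level $k$, by construction
and \eqref{e:epsk}. With (a) this gives (P1). In the situation of (P2), (P1) gives
$V(x)\le\lambda_{k+3}$ throughout the round. Since
$W_i(y_i(t_0))>\lambda_{k-1}$, (a) gives $x(t_0)\in K_{ik}$. Moreover
$|x(t)-x(t_0)|\le r_k$ by the choice of $\Delta_k$. So one entry of the list
satisfies \eqref{e:good} for the whole round. While this entry is applied, $Z$
cannot rise by more than $2\eps_k/3$, by (b). Hence the entry is never discarded.
The round therefore lasts $\Delta_k$ and ends with $Z\le M_k\eps_k$, and (P2)
follows from \eqref{e:epsk}.

\emph{Boundedness.} Suppose that at an integer time $t_1\ge0$ all controllers start
rounds of level at most $k^*$, where $k^*>-t_1$. Then all later levels are at most
$k^*$. For by (P1), a first violation would occur at the end of a round of level
$k^*$. This round is active because $k^*>-t_1$, so (P2) excludes the violation.

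With $t_1=0$ this bounds the state and the input in terms of $|x(0)|$. On a bounded
time interval only finitely many levels occur, and $y$ is uniformly continuous.
Between consecutive events of one controller, either a fixed time passes, or $Z$ or
$W_i(y_i)$ rises by a fixed amount. So events do not accumulate, and the solution
exists for all $t\ge0$.

\emph{Stability.} Fix an integer $t_1\ge1$. Since $f(0,0)=0$ and $|d|\le|x|$,
Gronwall's inequality shows that for small $|x(0)|$ and $u=0$ we have
$W_i(y_i)\le\lambda_{-t_1}$ on $[0,t_1]$ for all $i$. Then all rounds before $t_1$
are idle and have length one. At $t_1$ all controllers start rounds of level
$-t_1$. The preceding argument with $k^*=1-t_1$ gives $V(x)\le\lambda_{3-t_1}$ for
all times. As $t_1$ is arbitrary, the origin is uniformly stable.

\emph{Attractivity.} Suppose all levels are at most $k^*$ from some time
$t_1\ge\max\{0,2-k^*\}$ on. Rounds of level $k^*$ or $k^*-1$ which start after
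$t_1$ are active, and (P2) applies to them. With (P1), it follows that a
controller which starts a round of level below $k^*$ after $t_1$ never returns to
level $k^*$. By (P2), controller $i$ can start at most
$2\sigma_i(\lambda_{k^*})/(\alpha_{k^*}\Delta_{k^*})$ consecutive rounds of level
$k^*$ after $t_1$. So, after a further time that depends only on $k^*$, all levels
are at most $k^*-1$. Repeating this and using (P1) gives uniform attractivity, and
\eqref{e:kl} follows.
\end{proof}

\begin{remark}
In Theorems~\ref{t:main} and \ref{t:sg} the input switches do not accumulate, but
no uniform bound on their frequency is claimed. The dwell time in
Theorem~\ref{t:main} concerns the use of the network.
\end{remark}

\section{Conclusion}
For analytic plants whose controllers hear all broadcasts, local event-triggered
sensors suffice for robust global stabilization whenever the plant is globally
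asymptotically controllable. For smooth plants they may not suffice, whatever
controller is used. Under the Lyapunov small-gain condition of
Assumption~\ref{a:sg}, the subsystems need not communicate at all.

We have not obtained explicit thresholds, and we have not treated delays, large
disturbances or collisions between broadcasts. It also remains open which
analytic plants can be stabilized when each controller hears only some of the
sensors.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{l:steer}}
Choose $T$ with $\beta_0(C,T)<r$. For $\xi\in B_C$, the input provided by
asymptotic controllability is, on $[0,T]$, the almost everywhere limit of step
inputs bounded by $\kappa_0(C)+1$. By dominated convergence and Gronwall's
inequality, the corresponding solutions converge uniformly. So one of these step
inputs satisfies both strict inequalities. It does so for all initial states near
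$\xi$ as well. Finitely many such neighborhoods cover $B_C$. \qed

\subsection{Proof of Lemma~\ref{l:prop}}
Suppose first that both solutions are nominal and $\rho_j(x(0),\xi(0))=0$. Let $a$
be the first value of $v$ and let $h\in\mathcal H_j$. While $v=a$, the function
$s\mapsto h(x(s))-h(\xi(s))$ is analytic. Its $k$th derivative at $0$ is
$L_a^kh(x(0))-L_a^kh(\xi(0))=0$, so it vanishes identically. By induction over the
pieces of $v$, $\rho_j(x(s),\xi(s))=0$ as long as both solutions exist.

If the lemma were false, there would be counterexamples $x^k,\xi^k,t_k$ for
$\eps=1/k$. Extend $x^k$ and $\xi^k$ as constants beyond $t_k$. They are uniformly
bounded and uniformly Lipschitz. Along a subsequence $t_k\to t$, and $x^k,\xi^k$
converge uniformly to functions $x,\xi$ which are nominal solutions on $[0,t]$. By
continuity, $\rho_j(x(0),\xi(0))=0$ and $\rho_j(x(t),\xi(t))\ge\eta$. This
contradicts the first paragraph. \qed

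\subsection{Proof of Lemma~\ref{l:probe}}
We use the following theorem of Frisch \cite[Th\'eor\`eme I.9]{frisch}: the ring of
germs of real analytic functions along a compact semianalytic subset of a
Euclidean space is Noetherian. We apply it to $Q\times Q$, where $Q$ is a closed
cube containing $B_C$.

We construct step inputs $p^0,p^1,\dots$, each extending the preceding one. The
input $p^0$ has length zero. Under $p^k$, all nominal solutions starting in $Q$
will exist and move by at most $(1-2^{-k})r$. The function
\[
F_k(\xi,\zeta)=\|\phi_j(p^k,\xi)-\phi_j(p^k,\zeta)\|^2
\]
is then analytic near $Q\times Q$. We stop at $p^k$ if, on $Q\times Q$,
\begin{equation}\label{e:stop}
F_0=\dots=F_k=0\quad\Rightarrow\quad\rho_j(\phi(p^k,\xi),\phi(p^k,\zeta))=0 .
\end{equation}

Otherwise take a pair $(\xi,\zeta)$ violating \eqref{e:stop}, with final states $z$
and $z'$. Some function $L_{a^1}\cdots L_{a^l}h$, where $h$ is a coordinate of
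$x_j$, takes different values at $z$ and $z'$. We have $l\ge1$ because
$F_k(\xi,\zeta)=0$. Let $v_s$ be the step input which takes the values
$a^1,\dots,a^l$ for the durations $s_1,\dots,s_l$. Then
\[
\frac{\partial^l}{\partial s_1\cdots\partial s_l}\,h(\phi(v_s,z))\Big|_{s=0}
=L_{a^1}\cdots L_{a^l}h(z),
\]
and likewise for $z'$. Hence $h(\phi(v_s,z))\ne h(\phi(v_s,z'))$ for some
arbitrarily small positive durations. Take them so small that, under $v_s$, all
solutions starting in the compact set $\phi(p^k,Q)$ exist and move by at most
$2^{-k-1}r$. Let $p^{k+1}$ be $p^k$ followed by $v_s$.

The function $F_{k+1}$ is nonzero at a common zero of $F_0,\dots,F_k$ in
$Q\times Q$. So it does not belong to the ideal which they generate. By Frisch's
theorem the construction stops, at some input $p=p^k$. This input satisfies (i).

If (ii) failed, compactness would give $\xi,\zeta\in B_C$ with
$\phi_j(t,\xi,p)=\phi_j(t,\zeta,p)$ for all $t$ and
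$\rho_j(\phi(p,\xi),\phi(p,\zeta))\ge\eta$. This contradicts \eqref{e:stop}. \qed

\subsection{Proof of Lemma~\ref{l:local}}
Write $\eps=\eps_R$ and $\psi(t,\xi)=\phi(t,\xi,0)$. We have
$3R<\min\{2,C_R\}$. By Gronwall's inequality and \eqref{e:tau}, the solution $x$
and all nominal solutions from $B_{2R}$ stay in $B_{3R}$ on $[0,\tau]$. On this
interval, for $\xi,\zeta\in B_{2R}$,
\begin{gather*}
|x(t)-\psi(t,x(0))|\le\tau e^{L\tau}\eps\le\eps,\\
|\psi(t,\xi)-\psi(t,\zeta)-(\xi-\zeta)|\le(e^{L\tau}-1)|\xi-\zeta|
\le\tfrac12|\xi-\zeta| .
\end{gather*}
Select $\zeta\in B_{2R}$ with $\|\psi_i(s_i,\zeta)-q_i\|\le3\eps$ for all $i$. The
point $x(0)$ is one possible choice. For any choice and every $i$,
\[
\|\zeta_i-x_i(0)\|\le6\eps+\tfrac12|\zeta-x(0)| ,
\]
and so $|\zeta-x(0)|\le12\eps$. Thus $\xi=\psi(\tau,\zeta)\in B_{3R}$ satisfies
$|\xi-x(\tau)|\le19\eps$.

Now apply the input that Lemma~\ref{l:steer}, with $C=3R$ and $r=R/2$, assigns to
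$\xi$. There are finitely many such inputs. By Gronwall's inequality we can
therefore fix $\eps$ so small that the true solution stays within $R/4$ of the
nominal solution from $\xi$. It then stays in the interior of $B_{C_R}$ and ends in
$B_R$. \qed

\begin{thebibliography}{99}\small
\bibitem{am} D. Angeli and E. Mosca. Lyapunov-based switching supervisory control
of nonlinear uncertain systems. \emph{IEEE Trans. Automat. Control}, 47, 2002.
\bibitem{bh} D.~P. Borgers and W.~P.~M.~H. Heemels. Event-separation properties of
event-triggered control systems. \emph{IEEE Trans. Automat. Control}, 59, 2014.
\bibitem{clss} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag and A.~I. Subbotin.
Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans.
Automat. Control}, 42, 1997.
\bibitem{drw} S. Dashkovskiy, B.~S. R\"uffer and F.~R. Wirth. Small gain theorems
for large scale systems and construction of ISS Lyapunov functions. \emph{SIAM J.
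Control Optim.}, 48, 2010.
\bibitem{dsw} C. De Persis, R. Sailer and F. Wirth. On a small-gain approach to
distributed event-triggered control. arXiv:1010.6148, 2010.
\bibitem{dbh} V.~S. Dolk, D.~P. Borgers and W.~P.~M.~H. Heemels. Output-based and
decentralized dynamic event-triggered control with guaranteed
$\mathcal L_p$-gain performance and Zeno-freeness. \emph{IEEE Trans. Automat.
Control}, 62, 2017.
\bibitem{freeman} R.~A. Freeman. Global internal stabilizability does not imply
global external stabilizability for small sensor disturbances. \emph{IEEE Trans.
Automat. Control}, 40, 1995.
\bibitem{frisch} J. Frisch. Points de platitude d'un morphisme d'espaces
analytiques complexes. \emph{Invent. Math.}, 4, 1967.
\bibitem{fb} M. Fu and B.~R. Barmish. Adaptive stabilization of linear systems via
switching control. \emph{IEEE Trans. Automat. Control}, 31, 1986.
\bibitem{gt} R. Goebel and A.~R. Teel. Direct design of robustly asymptotically
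stabilizing hybrid feedback. \emph{ESAIM Control Optim. Calc. Var.}, 15, 2009.
\bibitem{hk} R. Hermann and A.~J. Krener. Nonlinear controllability and
observability. \emph{IEEE Trans. Automat. Control}, 22, 1977.
\bibitem{jl} Z.-P. Jiang and T. Liu. Three decades of the nonlinear ISS small-gain
theorem: theory, methodologies and applications. arXiv:2612.33852, 2026.
\bibitem{lsw} Y. Lin, E.~D. Sontag and Y. Wang. A smooth converse Lyapunov theorem
for robust stability. \emph{SIAM J. Control Optim.}, 34, 1996.
\bibitem{mc} M. Mazo Jr. and M. Cao. Asynchronous decentralized event-triggered
control. \emph{Automatica}, 50, 2014. arXiv:1206.6648.
\bibitem{pgt} C. Prieur, R. Goebel and A.~R. Teel. Hybrid feedback control and
robust stabilization of nonlinear systems. \emph{IEEE Trans. Automat. Control},
52, 2007.
\bibitem{sph} K.~J.~A. Scheres, R. Postoyan and W.~P.~M.~H. Heemels. Robustifying
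event-triggered control to measurement noise. arXiv:2209.00849, 2022.
\bibitem{st} H. Shim and A.~R. Teel. Asymptotic controllability and observability
imply semiglobal practical asymptotic stabilizability by sampled-data output
feedback. \emph{Automatica}, 39, 2003.
\bibitem{sontag79} E.~D. Sontag. On the observability of polynomial systems, I:
finite-time problems. \emph{SIAM J. Control Optim.}, 17, 1979.
\bibitem{sontag81} E.~D. Sontag. Conditions for abstract nonlinear regulation.
\emph{Inform. and Control}, 51, 1981.
\bibitem{clocks} E.~D. Sontag. Clocks and insensitivity to small measurement
errors. \emph{ESAIM Control Optim. Calc. Var.}, 4, 1999.
\bibitem{sussmann} H.~J. Sussmann. Single-input observability of continuous-time
systems. \emph{Math. Systems Theory}, 12, 1979.
\bibitem{tabuada} P. Tabuada. Event-triggered real-time scheduling of stabilizing
control tasks. \emph{IEEE Trans. Automat. Control}, 52, 2007.
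\bibitem{tc} P. Tallapragada and N. Chopra. Decentralized event-triggering for
control of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 59, 2014.
arXiv:1302.4019.
\bibitem{wl} X. Wang and M.~D. Lemmon. Event-triggering in distributed networked
control systems. \emph{IEEE Trans. Automat. Control}, 56, 2011.
\end{thebibliography}
\end{document}
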